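# HiPPO Maximizes the Memory of LSSLs with Real Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear State Space Layers (LSSLs) are commonly initialized with the HiPPO matrix, which Takabatake and Yaguchi recently extended to an operator with an explicit Bessel kernel. In this paper, we show that both objects solve an extremal problem. Consider single-input LSSLs of any size with real spectrum and a prescribed trace. The infinite-dimensional HiPPO has a larger memory capacity than all of them, at every horizon. Under a unit-gain normalization, it also retains the most Shannon information at every noise level. If the eigenvalues must be at least 1 apart, the HiPPO matrix itself is the unique maximizer of the capacity for its trace. The proof represents the memory of a layer by a random set of lags and compares all gaps between these lags at once.

## 1 Introduction

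In recent years, state space models have become a standard tool for processing long sequences. Their performance depends strongly on the state matrix, and the HiPPO matrix [10] underlies S4 [11] and its diagonal variants [12]. Takabatake and Yaguchi [20] interpreted this matrix as a discretized integral operator, the infinite-dimensional HiPPO, and solved the resulting layer in terms of Bessel functions.

These constructions identify what a HiPPO layer stores, namely an orthogonal projection of the input history [10, 13]. They do not say whether another state matrix would store more. The total memory capacity of Jaeger [15] cannot decide this, because it equals the rank of the controllability matrix [9]. Its distribution over time has been studied for particular families of spectra [14]. Other optimality results concern the approximation of prescribed classes of kernels [5, 18, 22] or axiomatic descriptions of memory [23].

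In this paper, we compare HiPPO with all state matrices that have real spectrum. We fix only the trace, which is the rate at which a layer contracts volume in its state space. Three versions of HiPPO then appear as exact maximizers of memory:

- the HiPPO matrix (LegS), when the eigenvalues are separated;
- the Laguerre matrix (LagT), when the state size is bounded;
- the infinite-dimensional HiPPO, when there is no further restriction.

In each case, a single layer is optimal for all horizons simultaneously. The explicit formula of [20] thereby gives a sharp bound for every layer with real spectrum. To our knowledge, these extremal properties are new. All proofs are given in Appendix A.

## 2 Background

**LSSL: Linear State Space Layer.** We consider time-invariant layers in continuous time with one scalar input.

**Definition 1.** An LSSL is a pair $(A,B)$, where $A$ is a bounded operator on a complex Hilbert space and $B$ is a vector. Its state satisfies

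$$h'=Ah+Bu,\qquad h(0)=0.$$

The *reachable subspace* is the closed span of $\{e^{tA}B:t\ge0\}$. The layer is *controllable* if this is the whole space. It is *non-expansive* if $\|h(T)\|\le\|u\|_{L^2(0,T)}$ for all $u$ and $T$, and *lossless* if $A+A^*=-BB^*$. For a weight $g$, we write

$$G[g]=\int_0^\infty g(t)\,e^{tA}BB^*e^{tA^*}dt,\qquad G_T=G[\mathbf 1_{[0,T]}].$$

A layer is non-expansive exactly when $G_T\le I$ for all $T$. A lossless layer satisfies $G_T=I-e^{TA}e^{TA^*}$, so it is non-expansive. In finite dimensions, it also satisfies $\|B\|^2=-2\operatorname{Re}\operatorname{tr}A$.

**HiPPO: High-order Polynomial Projection Operators.** For a list $\lambda=(\lambda_1,\dots,\lambda_n)$ of positive rates, we define

$$(A_\lambda)_{ij}=-\begin{cases}2\sqrt{\lambda_i\lambda_j}&(i>j)\\ \lambda_i&(i=j)\\0&(i<j)\end{cases},\qquad (B_\lambda)_i=\sqrt{2\lambda_i},\qquad p_k(\lambda)=\sum_j\lambda_j^k. \tag{1}$$

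This layer is lossless and stable, so $G_\infty=I$. The finite HiPPO layers of [10] that we consider correspond to arithmetic progressions.

- For $\lambda_j=j-\frac12$, $1\le j\le N$, the pair $(A_\lambda-\frac12I,B_\lambda)$ is the pair of HiPPO matrices $(A^{\rm hippo},B^{\rm hippo})$.
- For $\lambda_j=\frac12$, the same construction gives HiPPO-LagT.

**Definition 2** ([20])**.** For $\chi\in L^2([0,N])$, the infinite-dimensional HiPPO is the layer $(\mathcal F_\chi-\omega I,\chi)$, where

$$[\mathcal F_\chi f](x)=-\chi(x)\int_0^x\overline{\chi(\xi)}f(\xi)\,d\xi .$$

We put $\theta=\|\chi\|>0$. The layer $(\mathcal F_\chi,\chi)$ is lossless, and its spectrum is $\{0\}$. Both (1) and $\mathcal F_\chi$ are instances of Livšic's triangular model [4]. We will absorb the damping $\omega$ into the weight $g$.

**Memory.** We use two measures of memory.

**Definition 3.** The *memory capacity up to lag $T$* of a stable finite-dimensional layer is

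$$\mathcal M(A,B;T)=\operatorname{tr}(G_\infty^{+}G_T),$$

where $+$ denotes the pseudoinverse. For a lossless layer this equals $\operatorname{tr}G_T$, which we take as the definition for lossless layers in any dimension.

A *recency weight* is a bounded, integrable, nonincreasing function $g\ge0$ on $[0,\infty)$. The *retained information* is

$$\mathcal I(A,B;g)=\log\det(I+G[g]).$$

The first quantity is a continuous-time form of Jaeger's capacity, restricted to a window. Drive the layer by stationary white noise, and expand the last $T$ units of input in an orthonormal basis. For each coefficient, take the fraction of its variance that the best linear readout recovers. The sum of these fractions is $\mathcal M$. No bound on the readout is imposed.

For $g(t)=\sigma^{-2}e^{-2\omega t}\mathbf 1_{[0,T]}(t)$ with $\omega\ge0$, the second quantity is a Shannon mutual information. It is the information about a complex white-noise input contained in the state $h(T)$ of $(A-\omega I,B)$, observed in Gaussian noise of variance $\sigma^2$. For real layers and signals, this information is $\mathcal I/2$.

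We write $\mathcal M_\lambda,\mathcal I_\lambda$ for the values at $(A_\lambda,B_\lambda)$, and $\mathcal M_\infty,\mathcal I_\infty$ for the values at $(\mathcal F_\chi,\chi)$.

## 3 A probabilistic representation of memory

We associate with each layer a random set of lags. A set of lags is likely when impulses at those lags leave states that span a large volume.

**Definition 4.** The *lag process* of $\lambda$ is the random vector $0<x_1<\dots<x_n$ with density

$$\left|\det\left(e^{x_1A_\lambda}B_\lambda,\dots,e^{x_nA_\lambda}B_\lambda\right)\right|^2. \tag{2}$$

Its *gaps* are $r_k=x_{k+1}-x_k$.

**Proposition 1.**

(a) Let $A$ be a matrix with negative real eigenvalues, and let $B\ne0$. Let $-\lambda_1,\dots,-\lambda_n$ be the eigenvalues of $A$ on the reachable subspace. Then $\mathcal M(A,B;T)=\mathcal M_\lambda(T)$. If the layer is non-expansive, then also $\mathcal I(A,B;g)\le\mathcal I_\lambda(g)$.

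(b) The function (2) is a probability density, it does not depend on the order of the rates, and

$$\mathcal M_\lambda(T)=\sum_k\mathbb P(x_k\le T),\qquad e^{\mathcal I_\lambda(g)}=\mathbb E\prod_k\bigl(1+g(x_k)\bigr). \tag{3}$$

(c) The first lag $x_1$ is exponential with rate $2p_1(\lambda)$ and is independent of the gaps.

The density (2) is known in random matrix theory as a generalized Wishart ensemble [3]. For equal rates it is the Laguerre unitary ensemble, whose limit near zero is the Bessel process [6].

We call a list *$\delta$-separated* if any two of its entries differ by at least $\delta$. Eigenvalues are listed with multiplicity, and $\delta=0$ imposes no condition. The following comparison is our main tool.

**Theorem 1.** Let $\mu$ be an arithmetic progression of $N$ positive numbers with step $\delta\ge0$. Let $\lambda$ be a $\delta$-separated list of $n\le N$ positive numbers with $p_1(\lambda)\le p_1(\mu)$. Then the lag processes $x$ of $\lambda$ and $x'$ of $\mu$ can be coupled so that, almost surely,

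$$x_1\ge x_1',\qquad x_{k+1}-x_k\ge x'_{k+1}-x'_k\quad(1\le k<n). \tag{4}$$

In particular, $x_k\ge x_k'$ for all $k\le n$.

The proof realizes the gaps as the equilibrium of Dyson-type Brownian particles in which the leftmost particle receives an extra drift. This device comes from Atlas models [2]. The monotonicity of gap dynamics for Dyson's model was used by Tsai [21]. We show that any departure from an arithmetic progression adds a force that widens every gap. This follows from the convexity of a unitary integral, an idea related to Sra's inequalities for Schur functions [19].

## 4 The optimality of HiPPO

We first treat the finite HiPPO layers. We then remove the restrictions on size and separation.

### 4.1 The HiPPO matrices

**Theorem 2.** Let $\mu$ be an arithmetic progression of $N$ positive numbers with step $\delta\ge0$. Let $(A,B)$ have size at most $N$. Suppose that the eigenvalues of $A$ are real, negative and $\delta$-separated, and that $|\operatorname{tr}A|\le p_1(\mu)$.

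(a) For every $T>0$, we have $\mathcal M(A,B;T)\le\mathcal M_\mu(T)$. Equality at one $T$ holds if and only if $(A,B)$ is obtained from $(A_\mu,B_\mu)$ by a change of basis.

(b) If $(A,B)$ is non-expansive, then $\mathcal I(A,B;g)\le\mathcal I_\mu(g)$ for every recency weight $g$.

For $\delta=0$, this says that the Laguerre layer is optimal for its size and trace. For the HiPPO matrix, the restriction on size is automatic.

**Corollary 1.** Consider all finite-dimensional layers whose eigenvalues are real, negative and $1$-separated, with $|\operatorname{tr}A|\le N(N+1)/2$. For every $T>0$, the pair $(A^{\rm hippo},B^{\rm hippo})$ is the unique maximizer of $\mathcal M(A,B;T)$, up to a change of basis.

Among the non-expansive layers in this class with $|\operatorname{tr}A|\le N^2/2$, the undamped pair $(A^{\rm hippo}+\frac12I,B^{\rm hippo})$ maximizes $\mathcal I(A,B;g)$ for every recency weight $g$.

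### 4.2 The infinite-dimensional HiPPO

**Theorem 3.** Let $(A,B)$ be a layer of any finite size with negative real eigenvalues and $2|\operatorname{tr}A|\le\theta^2$.

(a) For every $T>0$, with $z=2\theta\sqrt T$,

$$\mathcal M(A,B;T)<\mathcal M_\infty(T)=\frac{z^2}{2}\left(J_0(z)^2+J_1(z)^2\right)-\frac z2J_0(z)J_1(z). \tag{5}$$

(b) If $(A,B)$ is non-expansive, then $\mathcal I(A,B;g)\le\mathcal I_\infty(g)$ for every recency weight $g$.

(c) Both bounds are the suprema over the respective classes. If $(A,B)$ is controllable and $2|\operatorname{tr}A|=\theta^2$, then

$$\frac{\theta^2Te^{-\theta^2T}}{18}\,T^3|\operatorname{tr}A^3|\;\le\;\mathcal M_\infty(T)-\mathcal M(A,B;T)\;\le\;\frac13\,T^3|\operatorname{tr}A^3|. \tag{6}$$

By (6), controllable layers of trace $-\theta^2/2$ approach the optimal capacity if and only if their spectral radii tend to zero. The HiPPO matrix, rescaled to this trace, has $|\operatorname{tr}A^3|=\theta^6/(4N(N+1))$. For fixed $\theta$ and $T$, its deficit therefore has order $N^{-2}$. This order is optimal, since $|\operatorname{tr}A^3|\ge\theta^6/(8N^2)$ for every such layer of size $N$.

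On Hilbert spaces the supremum is attained, and this characterizes the operator of [20].

**Theorem 4.** Let $(A,B)$ be a lossless LSSL on any Hilbert space, with real spectrum and $\|B\|=\theta$. Then

$$\mathcal M(A,B;T)\le\mathcal M_\infty(T),\qquad \mathcal I(A,B;g)\le\mathcal I_\infty(g)$$

for every $T>0$ and every recency weight $g$. Equality holds in the first inequality at one $T>0$ if and only if $(A,B)$ and $(\mathcal F_\chi,\chi)$ are unitarily equivalent on their reachable subspaces.

**Remark 1.** As $T\to\infty$, we have $\mathcal M_\infty(T)\sim\frac2\pi\theta\sqrt T$. Thus a layer with real spectrum needs

$$|\operatorname{tr}A|\ge(1-o(1))\,\frac{\pi^2K^2}{8T}$$

to reach a large capacity $K$ within lag $T$, whatever its size or conditioning. The same holds for the joint state of a linear cascade of such layers, because its state matrix is block triangular.

**Remark 2.** The assumption of real spectrum cannot be dropped. Take $A=\operatorname{diag}(-\theta^2/(2N)+ij\Omega)_{j=1}^N$ and $B_j=\theta/\sqrt N$. As $\Omega\to\infty$, the off-diagonal entries of $G_T$ and $G_\infty$ tend to zero. Hence $\mathcal M\to N(1-e^{-\theta^2T/N})$, which tends to $\theta^2T$ as $N\to\infty$. At a fixed contraction rate, complex eigenvalues therefore give a quadratic gain. This complements the separations in size and parameter magnitude in [17].

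## 5 Examples

We illustrate the theorems with layers whose capacity can be integrated in closed form. All of them have $\theta=1$.

**Table 1:** Memory capacity of layers with the same trace.

| Layer | $\mathcal M(T)$ | $T=4$ | $T=9$ |
|---|---|---|---|
| One rate, $\frac12$ | $1-e^{-T}$ | 0.982 | 1.000 |
| Rates $\frac18,\frac38$ | $2-4e^{-T/4}+6e^{-T/2}-4e^{-3T/4}$ | 1.141 | 1.640 |
| Rescaled HiPPO matrix, rates $\frac16,\frac13$ | $2-9e^{-T/3}+16e^{-T/2}-9e^{-2T/3}$ | 1.168 | 1.707 |
| Laguerre, rates $\frac14,\frac14$ | $2-(2+T^2/4)e^{-T/2}$ | 1.188 | 1.753 |
| Infinite-dimensional HiPPO | Equation (5) | 1.244 | 1.912 |

The first two layers are $\frac16$-separated, so Theorem 2 places them below the rescaled HiPPO matrix. Removing the separation leads to the fourth row. Removing the bound on size leads to the last.

## 6 Conclusion

In this paper, we showed that the HiPPO matrix, the Laguerre matrix and the infinite-dimensional HiPPO solve three versions of one extremal problem. The Bessel formula for the infinite-dimensional layer is the exact limit on the memory of a layer with real spectrum and given trace. The distance to this limit is governed by $\operatorname{tr}A^3$. Our results concern time-invariant layers in continuous time with one input. We leave open the corresponding problems for several coupled inputs, for discrete time and for selective layers.

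## References

[1] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[2] A. D. Banner, R. Fernholz, and I. Karatzas. Atlas models of equity markets. *Annals of Applied Probability*, 15, 2005.

[3] A. Borodin and S. Péché. Airy kernel with two sets of parameters in directed percolation and random matrix theory. *Journal of Statistical Physics*, 132, 2008.

[4] M. S. Brodskii. *Triangular and Jordan Representations of Linear Operators*. American Mathematical Society, 1971.

[5] Y. Cao. Optimal decay spectra for linear recurrences. arXiv:2604.07658, 2026.

[6] P. J. Forrester. The spectrum edge of random matrix ensembles. *Nuclear Physics B*, 402, 1993.

[7] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[8] I. M. Gelfand and M. A. Naimark. *Unitäre Darstellungen der klassischen Gruppen*. Akademie-Verlag, 1957.

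[9] L. Gonon, L. Grigoryeva, and J.-P. Ortega. Memory and forecasting capacities of nonlinear recurrent networks. *Physica D*, 414, 2020.

[10] A. Gu, T. Dao, S. Ermon, A. Rudra, and C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. In *NeurIPS*, 2020.

[11] A. Gu, K. Goel, and C. Ré. Efficiently modeling long sequences with structured state spaces. In *ICLR*, 2022.

[12] A. Gu, A. Gupta, K. Goel, and C. Ré. On the parameterization and initialization of diagonal state space models. In *NeurIPS*, 2022.

[13] A. Gu, I. Johnson, A. Timalsina, A. Rudra, and C. Ré. How to train your HiPPO: State space models with generalized orthogonal basis projections. In *ICLR*, 2023.

[14] M. Hermans and B. Schrauwen. Memory in linear recurrent neural networks in continuous time. *Neural Networks*, 23, 2010.

[15] H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

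[16] R. G. Pinsky. *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.

[17] Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, and N. Cohen. Provable benefits of complex parameterizations for structured state space models. In *NeurIPS*, 2024.

[18] Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

[19] S. Sra. On inequalities for normalized Schur functions. *European Journal of Combinatorics*, 51, 2016.

[20] A. Takabatake and T. Yaguchi. Infinite-dimensional HiPPO provides an explicit formula for LSSLs. In *NeurIPS Workshop MATH-AI*, 2025.

[21] L.-C. Tsai. Infinite dimensional stochastic differential equations for Dyson's model. *Probability Theory and Related Fields*, 166, 2016.

[22] B. Wahlberg and P. M. Mäkilä. On approximation of stable linear dynamical systems using Laguerre and Kautz functions. *Automatica*, 32, 1996.

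[23] D. Wu and R. Sepulchre. A scale-space theory of memory. arXiv:2611.12316, 2026.

## A Proofs

### A.1 The Proof of Proposition 1

*Proof.* (a) The layer $(A_\lambda,B_\lambda)$ is controllable, since its Gramian $G_\infty$ is $I$. Two controllable single-input pairs with the same characteristic polynomial are similar, because their cyclic bases put them in the same companion form. Hence there is an injective matrix $S$ with

$$e^{tA}B=Se^{tA_\lambda}B_\lambda .$$

Write $G_\lambda[g]$ for the weighted Gramian of $(A_\lambda,B_\lambda)$. Then $G[g]=SG_\lambda[g]S^*$ and $G_\infty=SS^*$. Since $S^*(SS^*)^+S=I$, the two capacities agree. If $(A,B)$ is non-expansive, then $\|S\|\le1$, and

$$\det(I+SG_\lambda[g]S^*)=\det\left(I+G_\lambda[g]^{1/2}S^*S\,G_\lambda[g]^{1/2}\right)\le\det(I+G_\lambda[g]).$$

(b) If $(A,B)$ is the layer (1) of a permutation of $\lambda$, then $SS^*=I$, so (2) is unchanged. Put $\phi(t)=e^{tA_\lambda}B_\lambda$. For every bounded measurable $g$, Andréief's identity (the integral form of the Cauchy–Binet formula) gives

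$$\det(I+G_\lambda[g])=\det\int_0^\infty(1+g)\phi\phi^*\,dt=\int_{0<x_1<\dots<x_n}\prod_k(1+g(x_k))\,|\det(\phi_j(x_k))|^2dx. \tag{7}$$

The choice $g=0$ shows that (2) is a probability density. The second formula in (3) is (7). The first is the coefficient of $\gamma$ in (7) for $g=\gamma\mathbf 1_{[0,T]}$.

(c) Translating all $x_k$ by $a$ multiplies (2) by $|\det e^{aA_\lambda}|^2=e^{-2ap_1(\lambda)}$. Thus (2) is $e^{-2p_1(\lambda)x_1}$ times a function of the gaps. □

From now on, rates are listed in decreasing order.

### A.2 The Proof of Theorem 1

We use three classical results.

**Fact 1** (Gelfand–Naimark integral [8])**.** Let $Y=\operatorname{diag}(y_1,\dots,y_n)$ have distinct positive entries. Let $s_1>\dots>s_n$ be real, and put $s_{n+1}=-1$. Let $D_j$ denote the leading principal minor of order $j$, and let $dU$ be the Haar probability measure. Then

$$\frac{\det(y_k^{s_j})}{\prod_{j<k}(y_j-y_k)}=\prod_{j<k}\frac{s_j-s_k}{k-j}\int_{U(n)}\prod_{j=1}^nD_j(UYU^*)^{s_j-s_{j+1}-1}\,dU.$$

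**Fact 2** ([1], Section 4.3)**.** Let $W_1,\dots,W_n$ be independent standard Brownian motions. Dyson's equation

$$dX_k=dW_k+\sum_{j\ne k}\frac{d\tau}{X_k-X_j},$$

started in the chamber $\{x_1<\dots<x_n\}$, has a solution for all times, and this solution stays in the chamber.

**Fact 3** ([16], Sections 4.8–4.9)**.** Let $\pi$ be a smooth positive probability density on a connected open subset of a Euclidean space. Suppose that the diffusion $dZ=dW+\frac12\nabla\log\pi(Z)\,d\tau$ neither explodes nor leaves this set. Then the law of $Z_\tau$ converges weakly to $\pi$ from every starting point.

We first separate the contribution of an arithmetic progression from the rest of the spectrum.

**Lemma 1.** Let $\lambda$ be $\delta$-separated with $\delta>0$, and put $\Delta_\lambda(x)=|\det(e^{-\lambda_jx_k})|$. On the chamber,

$$\Delta_\lambda(x)=e^{\psi(x)}\prod_{j<k}\sinh\frac{\delta(x_k-x_j)}2, \tag{8}$$

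where $\psi$ is smooth on $\mathbb R^n$, has bounded gradient, and satisfies

$$\partial_{k+1}\psi(x)-\partial_k\psi(x)\ge0\qquad(x_k<x_{k+1}). \tag{9}$$

If $\lambda$ is an arithmetic progression with step $\delta$, then equality holds in (9).

*Proof.* We apply Fact 1 with $y_k=e^{-\delta x_k}$ and $s_j=\lambda_j/\delta$. For $j<k$,

$$y_j-y_k=2e^{-\delta(x_j+x_k)/2}\sinh\frac{\delta(x_k-x_j)}2,$$

and $D_n(UYU^*)=e^{-\delta\sum_kx_k}$. Hence (8) holds with

$$\psi(x)=C_0+C_1\sum_kx_k+\log\int_{U(n)}\prod_{j<n}D_j(UYU^*)^{a_j}\,dU,$$

where $C_0,C_1$ are constants and $a_j=(\lambda_j-\lambda_{j+1})/\delta-1\ge0$.

By the Cauchy–Binet formula,

$$D_j(UYU^*)=\sum_{|J|=j}|\det U_{\{1,\dots,j\},J}|^2\exp\Bigl(-\delta\sum_{k\in J}x_k\Bigr).$$

This is a convex combination of exponentials of linear functions of $x$. It is therefore smooth, positive and log-convex, and $|\partial_k\log D_j|\le\delta$. Nonnegative powers and products preserve log-convexity, and so do integrals, by Hölder's inequality. Thus $\psi$ is smooth and convex with bounded gradient. It is also symmetric, because Haar measure is invariant under multiplication by permutation matrices.

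Let $\tilde x$ be obtained from $x$ by exchanging $x_k$ and $x_{k+1}$. Convexity and symmetry give

$$0\le\langle\nabla\psi(x)-\nabla\psi(\tilde x),x-\tilde x\rangle=2(x_{k+1}-x_k)\bigl(\partial_{k+1}\psi(x)-\partial_k\psi(x)\bigr),$$

which is (9). For a progression with step $\delta$, all $a_j$ vanish and $\psi=C_0+C_1\sum_kx_k$. □

Next, we construct the dynamics. Put $c(r)=\frac\delta2\coth\frac{\delta r}2$. This function is odd, and it is decreasing and convex on $(0,\infty)$.

**Lemma 2.** In the setting of Lemma 1, the equation

$$dX_k=dW_k+\Bigl(\sum_{j\ne k}c(X_k-X_j)+\partial_k\psi(X)+p_1(\lambda)\mathbf 1_{k=1}\Bigr)d\tau, \tag{10}$$

started in the chamber, has a unique strong solution that stays in the chamber for all times. As $\tau\to\infty$, its gaps converge in law to the gaps of the lag process of $\lambda$.

*Proof.* The drift is smooth in the chamber, so there is a unique strong solution up to the time of exit or explosion. Since $c(r)-1/r$ and $\nabla\psi$ are bounded, the drift differs from Dyson's drift by a bounded function. By Girsanov's theorem and Fact 2, this time is almost surely infinite.

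Put $\pi(x)=\Delta_\lambda(x)^2e^{2p_1(\lambda)x_1}$. By (8), the drift in (10) is $\frac12\nabla\log\pi$. The function $\pi$ is invariant under a common translation of all coordinates, so it depends only on the gaps.

Since the rates are distinct, (2) is a constant multiple of $\Delta_\lambda^2$. Hence $\pi$ is proportional to the density of the gaps of the lag process.

The orthogonal projection of $X$ onto the hyperplane $\sum_kx_k=0$ is thus a diffusion as in Fact 3, with density proportional to $\pi$. The gaps are linear coordinates on this hyperplane, and the claim follows. □

*Proof of Theorem 1.* Suppose first that $\delta>0$. Let $X$ and $X'$ solve (10) for $\lambda$ and $\mu$, respectively. We use the same Brownian motions and the same initial values for their first $n$ coordinates. Let $r$ and $r'$ be the vectors of their first $n-1$ gaps. If $n=1$, there are no gaps to compare.

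For a configuration with gaps $r$ and for $j\ne k,k+1$, let $d_{jk}$ be the distance from the $j$-th point to the interval between the $k$-th and $(k+1)$-th points. This distance is a sum of gaps other than $r_k$. We define on $(0,\infty)^{n-1}$

$$b_k(r)=2c(r_k)+\sum_{j\le n,\ j\ne k,k+1}\bigl(c(d_{jk}+r_k)-c(d_{jk})\bigr).$$

Since $c$ is convex, each summand is nondecreasing in $d_{jk}$. Therefore

$$\partial_lb_k\ge0\qquad(l\ne k). \tag{11}$$

The Brownian terms cancel in $v=r-r'$. Thus $v$ is continuously differentiable in $\tau$, and (10) gives

$$\dot v_k=b_k(r)-b_k(r')+f_k,\qquad v(0)=0,$$

where

$$f_k=(\partial_{k+1}\psi-\partial_k\psi)(X)+\bigl(p_1(\mu)-p_1(\lambda)\bigr)\mathbf 1_{k=1}+\sum_{j=n+1}^N\bigl(c(d'_{jk})-c(d'_{jk}+r'_k)\bigr).$$

Here $\psi$ belongs to $\lambda$, and the distances $d'_{jk}$ belong to $X'$. The corresponding $\psi$-term for $\mu$ vanishes by Lemma 1.

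All three parts of $f_k$ are nonnegative. The first is nonnegative by (9), the second by hypothesis, and the third because $c$ is decreasing.

We now write $b(r)-b(r')=L(\tau)v$, where

$$L(\tau)=\int_0^1Db(r'+sv)\,ds.$$

The matrix $L(\tau)$ is continuous in $\tau$, and its off-diagonal entries are nonnegative by (11). Fix a sample path and a compact time interval, and choose $\kappa$ so that all entries of $L+\kappa I$ are nonnegative there. Then $\tilde v=e^{\kappa\tau}v$ satisfies

$$\tilde v(\tau)=\int_0^\tau\bigl((L(s)+\kappa I)\tilde v(s)+e^{\kappa s}f(s)\bigr)\,ds .$$

Picard iteration from zero shows that $\tilde v\ge0$. Hence $r(\tau)\ge r'(\tau)$ coordinatewise for all $\tau$.

By Lemma 2, the joint laws of the two full gap vectors are tight as $\tau\to\infty$. Every weak limit point couples the gaps of the two lag processes and is supported on the closed set $\{r\ge r'\}$. Take an independent standard exponential variable $E$, and set

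$$x_1=\frac{E}{2p_1(\lambda)},\qquad x_1'=\frac{E}{2p_1(\mu)}.$$

By Proposition 1(c), this gives the coupling (4).

For $\delta=0$, we apply the result with step $\varepsilon>0$ to the lists $\lambda_j+\varepsilon(n-j)$ and $\mu_j+\varepsilon(N-j)$. The density (2) is pointwise continuous in the rates. By Scheffé's lemma, the two laws converge as $\varepsilon\to0$. Any weak limit point of the couplings satisfies (4). □

### A.3 The Proof of Theorem 2

For the equality case, we use the characteristic function of a lossless layer [4]. Fix $T$, and let $[Vu](t)=\int_0^tu(s)\,ds$ on $L^2(0,T)$. The spectrum of $V$ is $\{0\}$, so $\vartheta(V)$ is defined for every function $\vartheta$ analytic near $0$.

**Lemma 3.** For a lossless layer, put

$$\vartheta(w)=1-wB^*(I-wA)^{-1}B,\qquad \Theta=\vartheta(V),$$

and let $\mathcal S$ be the map $u\mapsto h(T)$. Then

$$G_T=\mathcal S\mathcal S^*,\qquad \mathcal S^*\mathcal S=I-\Theta^*\Theta. \tag{12}$$

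For $(A_\lambda,B_\lambda)$ and $(\mathcal F_\chi,\chi)$, the function $\vartheta$ is, respectively,

$$\vartheta_\lambda(w)=\prod_j\frac{1-\lambda_jw}{1+\lambda_jw},\qquad \vartheta_\infty(w)=e^{-\theta^2w}.$$

*Proof.* The first identity follows from $h(T)=\int_0^Te^{(T-t)A}Bu(t)\,dt$. Expanding the exponential gives $u-B^*h=\Theta u$. Losslessness gives

$$\frac{d}{dt}\|h\|^2=|u|^2-|u-B^*h|^2,$$

and integration proves the second identity.

In finite dimensions, the matrix determinant lemma gives

$$\vartheta(w)=\frac{\det(I-wA-wBB^*)}{\det(I-wA)}=\frac{\det(I+wA^*)}{\det(I-wA)},$$

which yields $\vartheta_\lambda$. Finally, induction gives

$$[\mathcal F_\chi^k\chi](x)=\frac{(-1)^k}{k!}\chi(x)\Bigl(\int_0^x|\chi|^2\Bigr)^k. \tag{13}$$

Hence $\chi^*\mathcal F_\chi^k\chi=(-1)^k\theta^{2k+2}/(k+1)!$, which yields $\vartheta_\infty$. □

**Lemma 4.** In the setting of Theorem 1, suppose that $2p_1(\lambda)=2p_1(\mu)=\theta^2$. Then

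$$\mathcal M_\mu(T)-\mathcal M_\lambda(T)\ge\frac{\theta^2T^4e^{-\theta^2T}}{18}\bigl(p_3(\lambda)-p_3(\mu)\bigr). \tag{14}$$

The right-hand side is positive unless $\lambda=\mu$.

*Proof.* The sequence $\lambda_j-\mu_j$, $j\le n$, is nonincreasing and has nonnegative sum. Hence all its partial sums are nonnegative. It follows that $\lambda$, padded with zeros, majorizes $\mu$. By Karamata's inequality, $p_k(\lambda)\ge p_k(\mu)$ for every $k\ge2$, strictly unless $\lambda=\mu$.

Let $\mathcal N$ and $\mathcal N'$ count the lags of $\lambda$ and $\mu$ in $[0,T]$. By Theorem 1, $\mathbb P(\mathcal N'\ge k)\ge\mathbb P(\mathcal N\ge k)$ for every $k$. Both counts vanish with probability $e^{-\theta^2T}$. Keeping only the term $k=2$ in (3), we obtain

$$\mathcal M_\mu(T)-\mathcal M_\lambda(T)\ge\mathbb P(\mathcal N=1)-\mathbb P(\mathcal N'=1). \tag{15}$$

Let $w_k\in[0,1)$ be the eigenvalues of $G_T$ for $(A_\lambda,B_\lambda)$. By (7), $\mathbb E(1+\gamma)^{\mathcal N}=\prod_k(1+\gamma w_k)$. Together with (12), this gives

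$$\mathbb P(\mathcal N=1)=e^{-\theta^2T}\sum_k\frac{w_k}{1-w_k}=e^{-\theta^2T}\operatorname{tr}\bigl((\Theta^*\Theta)^{-1}-I\bigr).$$

We expand

$$\frac1{\vartheta_\lambda(w)}=\exp\Bigl(2\sum_{k\text{ odd}}\frac{p_k(\lambda)}kw^k\Bigr)=1+\sum_{j\ge1}q_jw^j. \tag{16}$$

Then $\Theta^{-1}=I+Q$, where $Q$ is causal convolution with $q_\lambda(t)=\sum_{j\ge1}q_jt^{j-1}/(j-1)!$. The operator $(\Theta^*\Theta)^{-1}-I=Q+Q^*+QQ^*$ has finite rank and a continuous kernel. Its trace is the integral of that kernel over the diagonal. Since $q_\lambda(0)=\theta^2$, we obtain

$$\mathbb P(\mathcal N=1)=e^{-\theta^2T}\Bigl(\theta^2T+\int_0^T(T-t)\,q_\lambda(t)^2\,dt\Bigr). \tag{17}$$

The same formula holds for $\mu$.

Put $\eta=p_3(\lambda)-p_3(\mu)$. The series (16) for $\lambda$ is the series for $\mu$ multiplied by $1+\frac23\eta w^3+\cdots$, and all coefficients of both factors are nonnegative. Thus $q_\lambda(t)\ge q_\mu(t)+\eta t^2/3$ and $q_\mu(t)\ge\theta^2$ for $t\ge0$. Consequently,

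$$q_\lambda(t)^2-q_\mu(t)^2\ge\tfrac23\theta^2\eta t^2.$$

Since $\int_0^T(T-t)t^2dt=T^4/12$, equations (15) and (17) give (14). □

*Proof of Theorem 2.* The case $B=0$ is trivial. Otherwise, let $\lambda$ be as in Proposition 1(a). It is a sublist of the eigenvalues of $-A$, so Theorem 1 applies. In that coupling, $x_k\ge x_k'$ for $k\le n$. For every nonincreasing $g\ge0$, we therefore have

$$\sum_{k\le n}g(x_k)\le\sum_{k\le N}g(x'_k),\qquad\prod_{k\le n}(1+g(x_k))\le\prod_{k\le N}(1+g(x'_k)).$$

Taking expectations and using Proposition 1 proves both inequalities.

Suppose that the capacities agree at some $T>0$. Then $\mathbb P(x_1\le T)=\mathbb P(x_1'\le T)$, so $p_1(\lambda)=p_1(\mu)$. Lemma 4 gives $\lambda=\mu$. In particular $n=N$, and the matrix $S$ of Appendix A.1 is the required change of basis. The converse follows from Proposition 1(a). □

*Proof of Corollary 1.* The sum of $m$ positive $1$-separated numbers exceeds $m(m-1)/2$. The bound on the trace therefore forces $m\le N$. The pair $(A^{\rm hippo},B^{\rm hippo})$ is controllable and has eigenvalues $-1,\dots,-N$. We apply Theorem 2(a) to the progression $1,\dots,N$, and Theorem 2(b) to the progression $\frac12,\dots,N-\frac12$. □

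### A.4 The Proof of Theorem 3

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace norm and the Hilbert–Schmidt norm.

**Lemma 5.** For every finite or summable list $\lambda$ of positive rates,

$$\bigl\|\vartheta_\lambda(V)-e^{-2p_1(\lambda)V}\bigr\|_1\le\tfrac16T^3p_3(\lambda).$$

*Proof.* We have $V+V^*\ge0$. Hence $e^{-aV}$, $(I+aV)^{-1}$ and $C_a=(I-aV)(I+aV)^{-1}$ are contractions for $a\ge0$. For $0\le a\le\ell$,

$$\frac d{da}\left(C_ae^{-2(\ell-a)V}\right)=-2a^2V^3(I+aV)^{-2}e^{-2(\ell-a)V}.$$

Moreover, $\|V^3\|_1\le\|V\|_2\|V^2\|_2=T^3/\sqrt{24}\le T^3/4$. Integration gives

$$\|C_\ell-e^{-2\ell V}\|_1\le\tfrac16T^3\ell^3.$$

For a finite list, we replace the factors one at a time. For an infinite list, the partial products converge uniformly near $w=0$, so the corresponding operators converge in norm. The bound then follows from the lower semicontinuity of the trace norm. □

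**Lemma 6.** Consider two lossless layers with $\|B\|=\|\tilde B\|=\theta$, and let $\Theta,\tilde\Theta$ be their operators on $L^2(0,T)$. Then

$$|\mathcal M(T)-\tilde{\mathcal M}(T)|\le2\|\Theta-\tilde\Theta\|_1,$$

$$|\mathcal I(g)-\tilde{\mathcal I}(g)|\le2\|g\|_\infty\|\Theta-\tilde\Theta\|_1+2\theta^2\int_T^\infty g(t)\,dt .$$

*Proof.* By (12), $\Theta$ and $\tilde\Theta$ are contractions, and

$$\|\mathcal S^*\mathcal S-\tilde{\mathcal S}^*\tilde{\mathcal S}\|_1\le2\|\Theta-\tilde\Theta\|_1.$$

Taking traces gives the first bound.

On positive trace-class operators, $X\mapsto\log\det(I+X)$ is $1$-Lipschitz in the trace norm, because its gradient $(I+X)^{-1}$ is a contraction. Since $\|e^{tA}B\|\le\theta$, replacing $g$ by $g\mathbf 1_{[0,T]}$ changes each value of $\mathcal I$ by at most $\theta^2\int_T^\infty g$. After this replacement,

$$\mathcal I=\log\det(I+R\,\mathcal S^*\mathcal S\,R),$$

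where $R$ is multiplication by $\sqrt{g(T-t)}$. The second bound follows. □

*Proof of Theorem 3.* Let $\mu^{(N)}$ consist of $N$ copies of $\theta^2/(2N)$. Then $p_3(\mu^{(N)})\to0$. By Lemmas 3, 5 and 6,

$$\mathcal M_{\mu^{(N)}}(T)\to\mathcal M_\infty(T),\qquad\mathcal I_{\mu^{(N)}}(g)\to\mathcal I_\infty(g).$$

For the second limit, we let $N\to\infty$ and then $T\to\infty$ in Lemma 6. Theorem 2 with $\delta=0$ now gives (b) and the non-strict form of (a). These limits also show that both bounds are suprema.

If $2p_1(\lambda)=\theta^2$, the upper bound in (6) for $\mathcal M_\lambda$ follows from Lemmas 5 and 6. The lower bound follows from Lemma 4 with $\mu=\mu^{(N)}$ and $N\to\infty$. Proposition 1(a) transfers both bounds to controllable layers. In particular, $\mathcal M_{\mu^{(N)}}(T)<\mathcal M_\infty(T)$ for every $N$, so the inequality in (a) is strict.

It remains to compute $\mathcal M_\infty$. Summing (13) recovers the formula of [20],

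$$[e^{t\mathcal F_\chi}\chi](x)=\chi(x)\,J_0\Bigl(2\sqrt{t\textstyle\int_0^x|\chi|^2}\Bigr).$$

Using $\int_0^zrJ_0(r)^2dr=\frac{z^2}2(J_0(z)^2+J_1(z)^2)$, we obtain

$$\mathcal M_\infty(T)=\int_0^T\!\!\int_0^{\theta^2}J_0(2\sqrt{t\xi})^2\,d\xi\,dt=\frac12\int_0^{2\theta\sqrt T}r\bigl(J_0(r)^2+J_1(r)^2\bigr)dr.$$

The last integrand is the derivative of $r^2(J_0^2+J_1^2)-rJ_0J_1$. This proves (5). □

### A.5 The Proof of Theorem 4

*Proof.* Since $A+A^*\le0$ and the spectrum is real, the spectrum lies in $(-\infty,0]$. For $s\ne0$ outside the spectrum, put $h_s=(sI-A)^{-1}B$. Then $\vartheta(1/s)=1-B^*h_s$, and losslessness gives

$$1-|\vartheta(1/s)|^2=2\operatorname{Re}s\,\|h_s\|^2 .$$

Hence $s\mapsto\vartheta(1/s)$ is an inner function on the right half-plane. It extends analytically across every boundary point except possibly $0$, and its value at infinity is $1$.

At a zero $s$ of this function, we have $B^*h_s=1$. Therefore $h_s\ne0$ and

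$$sh_s=(A+BB^*)h_s=-A^*h_s .$$

Thus all zeros are real. They are also bounded, so the Blaschke condition makes them summable.

An inner function is a unimodular constant times a Blaschke product and a singular factor. The measure of the singular factor vanishes on every boundary arc of analytic continuation ([7], Chapter II). It follows that

$$\vartheta(w)=e^{-aw}\vartheta_\lambda(w)$$

for some $a\ge0$ and some summable list $\lambda$ of positive numbers, possibly finite or empty. Differentiating at $w=0$ gives $a+2p_1(\lambda)=\theta^2$.

Put $a_n=a+2\sum_{j>n}\lambda_j$. Let $\lambda^{(n)}$ consist of the entries $\lambda_j$ with $j\le n$, together with $n$ copies of $a_n/(2n)$ if $a_n>0$. Then $2p_1(\lambda^{(n)})=\theta^2$ and $p_3(\lambda^{(n)})\to p_3(\lambda)$.

We compare both $\vartheta(V)$ and $\vartheta_{\lambda^{(n)}}(V)$ with $e^{-a_nV}\prod_{j\le n}C_{\lambda_j}$. By Lemma 5, for every $T$,

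$$\|\vartheta(V)-\vartheta_{\lambda^{(n)}}(V)\|_1\le\frac{T^3}6\Bigl(\sum_{j>n}\lambda_j^3+\frac{a_n^3}{8n^2}\Bigr)\longrightarrow0 .$$

By Lemma 6, the bounds of Theorem 3 pass to the limit. We obtain $\mathcal I(A,B;g)\le\mathcal I_\infty(g)$ and

$$\mathcal M_\infty(T)-\mathcal M(A,B;T)\ge\frac{\theta^2T^4e^{-\theta^2T}}{18}\,p_3(\lambda)\ge0 .$$

If the capacities agree at one $T>0$, then $\lambda$ is empty and $\vartheta=\vartheta_\infty$. By (12), the two layers have the same operator $\mathcal S^*\mathcal S$ on every time interval. Comparing the continuous kernels of these operators gives

$$\langle e^{tA}B,e^{t'A}B\rangle=\langle e^{t\mathcal F_\chi}\chi,e^{t'\mathcal F_\chi}\chi\rangle\qquad(t,t'\ge0).$$

The map $e^{t\mathcal F_\chi}\chi\mapsto e^{tA}B$ therefore extends to a unitary operator between the reachable subspaces. It sends $\chi$ to $B$ and intertwines the two semigroups, and hence their generators. Conversely, such an equivalence preserves $\operatorname{tr}G_T=\int_0^T\|e^{tA}B\|^2dt$. □
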